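# Do-probabilities from unrecorded randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Schenone's decision theoretic model of causality, a directed acyclic graph (DAG) can represent beliefs under every policy even though those beliefs are not do-probabilities. He closes the gap by assuming that mechanisms are invariant across policies. We ask whether invariance can instead be derived, by requiring the graph to survive independent, unrecorded randomization of the interventions. We assume finite variables, full-support beliefs, and Schenone's representation, including its restriction on pairs of variables. We characterize the beliefs that meet the requirement and determine exactly when they must be do-probabilities. For binary variables, and for generic ceteris paribus effects otherwise, this happens if, and only if, no variable has two parents all of whose parents it shares. For the same class of effects and any DAG, we determine which interventions can disturb which mechanisms, and which marginals of intervention beliefs are identified.

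KEYWORDS: causality, intervention beliefs, modularity, randomization, Bayesian graphs

JEL CLASSIFICATION: D80, D81

## 1 Introduction

Dana studies scholarship offers, college degrees, and earnings. She believes that offers cause degrees, that degrees cause earnings, and that there is no other link. Whichever policy is announced, once she knows whether a citizen holds a degree she would pay nothing to learn whether he was offered a scholarship before betting on his earnings.

A ministry now tells Dana that it tossed a coin for each citizen, compelled the winners to graduate, and lost the list of winners. The coin had nothing to do with scholarships, so Dana may well insist that offers remain useless for predicting earnings given degrees. This looks like one more statement about correlation, made within a single regime. It turns out to commit her to a comparison across regimes: compelled and voluntary graduates must have the same distribution of earnings.

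The difference between these two kinds of statement is central to Schenone [10]. His first theorem concerns a decision maker (DM) whose beliefs are represented, policy by policy, by her causal graph. His second adds an axiom (his Axiom 5) under which the distribution of a variable given its causes is the same for all policies that leave it alone. This property, called invariance or modularity, is what yields Pearl's do-probabilities [7]. Separating the two steps raises a question: *if the graph also describes the DM's beliefs under lotteries over policies, is invariance still a separate assumption?*

We answer this question for finite variables, full-support beliefs represented in Schenone's sense, and lotteries that treat the variables independently. Theorem 1 describes all beliefs whose graph survives such lotteries. Theorem 2 gives an exact condition, on the graph and the ceteris paribus effects, under which these beliefs must be do-probabilities.

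The condition is graphical when the ceteris paribus effects are *responsive*, a property that is automatic for binary variables and generic otherwise. Say that a variable *dominates* one of its parents if it shares all of that parent's parents. Then invariance follows exactly when no variable dominates two others. Some familiar graphs fail this test, but every DAG passes it once each variable is given a private exogenous cause.

For responsive effects and arbitrary graphs, Theorem 3 lists the failures of invariance that remain possible, and Proposition 1 gives a complete identification criterion. For graphs that pass the test, almost every single lottery exposes any failure of invariance (Proposition 2), and the conclusion is stable under small errors (Theorem 4).

Section 2 gives an example. Sections 3 to 6 present the model, the axiom, and the representation. Section 7 states the results, and Section 8 relates them to earlier work. Proofs are in the Appendix.

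## 2 What Dana's coin can and cannot reveal

Write Dana's graph as $Z\to E\to L$, with all variables binary. A citizen graduates with probability $3/4$ if he has an offer and $1/4$ otherwise. A non-graduate has high earnings with probability $1/4$. A graduate has high earnings with probability $3/4$ if nothing has been intervened on, and with probability $1/2$ if $Z$ or $E$ has. The graph represents these beliefs under every policy, but they violate invariance.

Now force $E=1$ with probability $1/2$. A graduate with an offer graduated voluntarily with probability $3/7$. For a graduate without one, the figure is $1/5$. Hence
$$\Pr(L=1\mid E=1,Z=1)=\tfrac{17}{28}\neq\tfrac{11}{20}=\Pr(L=1\mid E=1,Z=0).$$
The offer is evidence about the lost coin, and the coin matters for earnings, so the graph fails.

Suppose instead that the graph is $Z\to L\leftarrow E$, and that earnings again follow a special rule when nothing is intervened on. All evidence about the coins of $Z$ and $E$ is now contained in the causes of $L$, and no lottery disturbs the graph.

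In general, a mechanism could react to any combination of interventions, including those on its descendants, and several such reactions could offset one another. The theorems cover all of these possibilities.

## 3 Model and notation

### 3.1 General notation

Let $N=\{1,\dots,n\}$ be the set of variables and $X=\prod_i X_i$, where each $X_i$ is finite with at least two elements. Inclusions $\subset$ are weak, and we write $S\cup v$ and $S\setminus v$ for $S\cup\{v\}$ and $S\setminus\{v\}$.

Fix a DAG $G$ on $N$. Let $Pa(v)$ be the parents of $v$, and $ND(v)$ its non-descendants other than $v$ itself. Put
$$Fa(v)=Pa(v)\cup v,\qquad A(v)=ND(v)\cup v,\qquad W(v)=ND(v)\setminus Pa(v).$$
Both $ND(v)$ and $A(v)$ contain the parents of all their members. We write $x\sim_v x'$ if the states $x$ and $x'$ agree outside $W(v)$.

A *kernel* for $v$ is a conditional distribution $k_v(x_v\mid x_{Pa(v)})$, abbreviated $k_v(x)$. A distribution *factorizes along* $G$ if it is a product of kernels, one per variable. By Lauritzen et al. [6], this holds if, and only if, each $v$ is independent of $ND(v)$ given $Pa(v)$. The same is true with $ND(v)$ replaced by the predecessors of $v$ in a fixed topological order.

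A strictly positive kernel $k_v$ is:

- *minimal* if, for each $w\in Pa(v)$ and each value of the other parents, the distribution $k_v(\cdot\mid x_{Pa(v)})$ is not constant in $x_w$;
- *responsive* if, for each $w\in Pa(v)$ and each $x$, the number $k_v(x)$ can be changed by changing $x_w$ alone.

Responsive kernels are minimal, and they form an open dense set of full measure. If $X_v$ is binary, the two notions coincide.

### 3.2 Model description

A *policy* is an element $p$ of $\prod_i(X_i\cup\{\varnothing\})$. It leaves $i$ *free* if $p_i=\varnothing$ and otherwise *forces* $i$ to the value $p_i$. The DM maximizes subjective expected utility, so we work directly with her beliefs. A *belief system* assigns to each $p$ a distribution $\mu_p$ on $X$ whose support is the set of all states that agree with the forced values. We write $\mu$ for the belief when all variables are free.

Let $p(S,x)$ be the policy that leaves $S$ free and forces each other variable $i$ to $x_i$. The system is determined by the positive numbers
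$$q_S(x)=\mu_{p(S,x)}(x).$$

**Assumption 1.**

*i. For each $v$, $q_{\{v\}}$ is a kernel $k_v$, called the ceteris paribus kernel of $v$.*

*ii. For all $u\ne v$, $q_{\{u,v\}}=k_uk_v$.*

*iii. Under each $\mu_p$, the distribution of the free variables factorizes along the subgraph of $G$ induced on them, and ceases to do so if any arrow is deleted.*

This restates the requirement that the DM's causal graph $G$ represent her preferences [10, Definitions 1–3 and 6]. Item (i) comes from the definition of a cause. For item (ii), label the pair so that $v$ does not cause $u$. That definition makes $k_u$ the marginal of $u$. The conditional of $v$ is then $k_v$, by completeness of the state space if $u\to v$ and by independence otherwise. We take this representation as our starting point and do not use its axiomatization.

Items (ii) and (iii) imply that each $k_v$ is minimal. Conversely, any minimal kernels $k=(k_v)$ generate a system satisfying Assumption 1, namely the *do-system*
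$$q_S=\prod_{v\in S}k_v\qquad(S\subset N).\tag{1}$$
Schenone's Axiom 5 says that $\mu_p(x_v\mid x_{Pa(v)})=\mu(x_v\mid x_{Pa(v)})$ whenever $p$ leaves $v$ free and agrees with $x_{Pa(v)}$. Under Assumption 1, it is equivalent to (1).

## 4 Definition of domination

**Definition 1.** *Variable $v$ dominates $a$, written $a\prec v$, if $Fa(a)\subset Pa(v)$.*

Domination is a strict partial order. The words *comparable* and *chain* refer to this order. In $Z\to E\to L$, the only domination is $Z\prec E$.

**Definition 2.** *Given kernels $k$, a parent $a$ of $v$ is screened at $z\in X_{Pa(v)}$ if $k_a(x)$ is the same for all $x$ with $x_{Pa(v)}=z$. A blind spot is a pair $(v,z)$ such that two distinct parents of $v$ are screened at $z$.*

A dominated parent is screened at every $z$. An undominated parent with a responsive kernel is screened at none. So responsive kernels have a blind spot exactly when some variable dominates two others.

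**Definition 3.** *For $a\neq v$, we say $a$ leaks to $v$ if there is a third variable $b$ such that either $v$ dominates both $a$ and $b$, or $\{a,b,v\}$ is a chain.*

## 5 Axiom

A *lottery* is a profile $\sigma=(\sigma_i)$ of distributions on the sets $X_i\cup\{\varnothing\}$. The coordinates of the policy are drawn independently, and bets may depend on the state but not on the draws. The DM therefore evaluates bets with the belief
$$\mu^\sigma=\sum_p\Big(\prod_i\sigma_i(p_i)\Big)\mu_p .$$

**Axiom R.** *For every lottery $\sigma$ and variable $v$, the following hold under $\mu^\sigma$:*

*(a) $v$ is independent of $ND(v)$ given $Pa(v)$;*

*(b) if $\sigma_v(\varnothing)=0$, then $v$ is independent of $ND(v)$.*

Part (a) says that a DM who bets on $v$, knowing its causes, does not start paying for other non-descendants when she suspects random tampering. Part (b) says that a variable assigned entirely by lot cannot be predicted from its non-descendants. Together they say that $\mu^\sigma$ factorizes along $G^\sigma$, the graph obtained by deleting the arrows into the variables with $\sigma_v(\varnothing)=0$.

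Each instance of the axiom concerns a single distribution and equates no mechanisms across policies. Do-systems satisfy it, since for them $\mu^\sigma=\prod_i\tilde k_i$, where
$$\tilde k_i(x)=\sigma_i(\varnothing)k_i(x)+\sigma_i(x_i).\tag{2}$$

## 6 Representation

For a variable $v$, let
$$m^v_S(x)=\mu_{p(S,x)}(x_{A(v)})$$
be the probability that $v$ and its non-descendants take their values in $x$ when $S$ is left free.

**Definition 4.** *A module for $v$ at $x$ is a set $C\subset N\setminus W(v)$ containing $v$ such that*
$$m^v_S(x')=m^v_{S\cap C}(x)\,m^v_{S\setminus C}(x')\qquad\text{for all }S\subset N\text{ and }x'\sim_v x.\tag{3}$$

Interventions inside a module may interact in any way. The module as a whole, however, contributes a separate factor, and this factor ignores the non-descendants of $v$ that are not its causes. In a do-system, $\{v\}$ is always a module.

**Definition 5.** *A belief system is locally modular if:*

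*i. for each $S$ there are kernels $k_v^S$, $v\in S$, with $q_S=\prod_{v\in S}k_v^S$;*

*ii. every variable has a module at every state.*

The kernels in (i) are unique, since $k_v^S(x)=\mu_{p(S,x)}(x_v\mid x_{Pa(v)})$. We call $k_v^S$ the *mechanism* of $v$ when $S$ is free.

## 7 Results

**Theorem 1.** *A belief system satisfies Axiom R if, and only if, it is locally modular.*

Our main result says when local modularity forces full invariance.

**Theorem 2.** *Fix $G$ and minimal kernels $k$. Among belief systems that satisfy Assumption 1 with ceteris paribus kernels $k$, the following are equivalent:*

*i. there is no blind spot;*

*ii. the do-system is the only one that satisfies Axiom R(a);*

*iii. the do-system is the only one that satisfies Axiom R.*

*If the kernels are responsive, and in particular if all variables are binary, these conditions hold if, and only if, no variable dominates two others.*

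In the absence of blind spots, then, Axiom 5 is equivalent to the statement that randomization preserves the DM's graph. With responsive kernels, this applies to the following classes.

**Example 1.** If $G$ has no three mutually adjacent nodes, a dominated variable must be parentless. Invariance then follows exactly when no variable has two parentless parents. This covers rooted trees, and grids directed away from a corner.

**Example 2.** Take any DAG and give each variable a new parentless parent that has no other child. Each original variable then dominates only its own new parent. So if the DM's state space contains such private causes, and Assumption 1 and Axiom R(a) hold on that space, invariance follows whatever the original graph.

The restriction on pairs in Assumption 1(ii) cannot be dropped. Every DAG with an arrow contains a dominated variable, and the construction in Lemma 2(α) below, applied to a pair in place of a triple, then violates invariance while respecting Axiom R.

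### 7.1 Identification of intervention beliefs

A blind spot permits only specific failures of invariance.

**Theorem 3.** *Fix $G$, responsive kernels $k$, and variables $a\ne v$. The following are equivalent:*

*i. $a$ does not leak to $v$;*

*ii. in every belief system that satisfies Axiom R and Assumption 1 with kernels $k$, we have $k_v^S=k_v^{S\setminus a}$ for all $S\ni v$.*

In particular, Axiom 5 holds at every variable to which nothing leaks. Nothing in Axiom R directly forbids a mechanism from reacting to the fact that a descendant will be forced. Under the hypotheses of Theorem 3, such anticipation is possible only within a chain of three.

Let $J$ and $Y\neq\emptyset$ be disjoint sets of variables, and let $\mu_{x_J}$ be the belief when exactly $J$ is forced, to $x_J$. Call the marginal of $\mu_{x_J}$ on $Y$ *identified* if it is determined by $\mu$ among all systems that satisfy Axiom R and Assumption 1 for $G$ with responsive kernels. Let $R(J,Y)$ be the set of variables from which a directed path avoiding $J$, possibly of length zero, leads to $Y$.

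**Proposition 1.** *The marginal of $\mu_{x_J}$ on $Y$ is identified if, and only if, no member of $J$ leaks to a member of $R=R(J,Y)$. In that case*
$$\mu_{x_J}(x_Y)=\sum_{x_{R\setminus Y}}\ \prod_{v\in R}\mu(x_v\mid x_{Pa(v)}).$$

For example, in the seven-variable graph of [10, Figure 6], all leaks go to the childless variable labeled $b$. Every intervention belief about the other six variables is therefore identified without Axiom 5. By contrast, the complete graph on ability, education, and earnings in [10, Example 2] is a chain, and there Axiom R does not identify the effect of education on earnings.

### 7.2 Single lotteries and approximate independence

Axiom R(a) ranges over a continuum of lotteries, but one of them usually carries all of its force.

**Proposition 2.** *Suppose Assumption 1 holds and there is no blind spot. If the belief system is not the do-system, then the lotteries $\sigma$ for which $\mu^\sigma$ factorizes along $G$ form a Lebesgue null set.*

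A violation of invariance under any policy is thus exposed by almost every lottery, including lotteries that intervene with arbitrarily small probability. This is a statement about distributions and says nothing about sample sizes.

The conclusion of Theorem 2 is also stable. Say that $k$ has *margin* $\gamma\in(0,1]$ if, for every arrow $w\to b$ and state $x$, changing $x_w$ alone can move $\log k_b(x)$ by at least $\gamma$. All responsive kernels have some margin.

**Theorem 4.** *Suppose Assumption 1(i)–(ii) holds with kernels of margin $\gamma$, and no variable dominates two others. Let $0\le\eta\le\gamma^2/(320n^2)$. Suppose that, for every lottery with at most three non-degenerate coordinates, every $v$, and all $x\sim_v x'$,*
$$\mu^\sigma(x_v\mid x_{ND(v)})\le e^\eta\,\mu^\sigma(x_v\mid x'_{ND(v)})$$
*whenever both sides are defined. Then, for all $S$ and $x$,*
$$\Big|\log q_S(x)-\sum_{v\in S}\log k_v(x)\Big|\le\frac{40n^2\eta}{\gamma}.$$

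The bound covers exponentially many policies. It depends neither on the sizes of the sets $X_i$ nor on a lower bound for the probabilities.

## 8 Literature review

The framework, and the distinction between representation by a DAG and do-probabilities, are due to Schenone [10]. He does not consider lotteries over policies. We are not aware of an earlier treatment of the question studied here.

Other foundations for do-probabilities include a condition that links regimes. Spirtes, Glymour, and Scheines [11] and Dawid [3] add policy or regime indicators to the graph, so that invariance is expressed by arrows missing from those indicators. Richardson and Robins [8] combine a local Markov property with distributional consistency. Tian and Pearl [13] and Bareinboim, Brito, and Pearl [1] characterize causal Bayesian networks through relations among interventional distributions. In our setting the indicators are unobserved and nothing is assumed about their arrows. Theorem 3 derives which of those arrows must be absent. Whether modularity and the Markov condition are linked has also been debated by Hausman and Woodward [4], Cartwright [2], and Steel [12].

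The closest graphical idea is Zhang's notion of a visible edge [15]. If $G$ is read as a maximal ancestral graph, an arrow $a\to v$ is invisible exactly when $a\prec v$. Zhang shows that a visible edge cannot conceal a latent confounder, and the reasoning of Section 2, in which a cause of $a$ serves as an instrument, is in the same spirit. His results start from an underlying causal model with latent variables whose separations are described by the graph. We assume no such model, and no faithfulness beyond the stated conditions on the ceteris paribus kernels. The need for *two* dominated parents, and the backward leaks along chains, are specific to our setting.

Saeed, Panigrahi, and Uhler [9] describe the independences of mixtures of DAG models and use them to detect mechanisms that vary across components. Their detection result assumes that the mixture is faithful, and they show by example that mechanisms can vary in ways that cancel. Theorems 1 to 3 determine what can stay hidden under all independent lotteries, cancellations included. Yang, Katcoff, and Uhler [14] give sufficient conditions for pooled interventional data to retain an independence, and Kumar and Sinha [5] recover the weights of a mixture of unknown interventions. Both take invariance as given.

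## A Proofs

When $v$ is fixed we write $A=A(v)$ and $m_S=m_S^v$. If $S\subset A$, the policy $p(S,x)$ forces every variable outside $A$, so $m_S=q_S$. Define the polynomial
$$P_x(t)=\sum_{S\subset N}m_S(x)\prod_{i\notin S}t_i .$$
It has degree one in each $t_i$, and the coefficient of $\prod_i t_i$ is $m_\emptyset=1$.

We use the standard fact that the factors of such a polynomial have disjoint variables. Indeed, degrees add, so if $P_x=BE$, each $t_i$ occurs in exactly one factor. Let $C$ index the variables of $B$, and scale $B$ so that $\prod_{i\in C}t_i$ has coefficient one. Comparing coefficients gives
$$B=\sum_{T\subset C}m_T(x)\prod_{i\in C\setminus T}t_i,\qquad m_S(x)=m_{S\cap C}(x)\,m_{S\setminus C}(x).\tag{4}$$

**Lemma 1.** *Under Axiom R(a), every variable has a module at every state.*

*Proof.* Fix $v$ and $x$. Let $B$ be the irreducible factor of $P_x$ that contains $t_v$, scaled as above, and let $C$ index its variables.

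Take $x'\sim_v x$ and let $D=\{i:x_i'\ne x_i\}$. Introduce new indeterminates $t'_i$ for $i\in D$, and put $t_i'=t_i$ for $i\notin D$. For positive values of the indeterminates, let $\sigma_i$ give weights proportional to $1$ for $\varnothing$, to $t_i$ for $x_i$, and, if $i\in D$, to $t_i'$ for $x_i'$. With $Z$ the product of the normalizing constants,
$$Z\mu^\sigma(x_A)=P_x(t),\qquad Z\mu^\sigma(x'_A)=P_{x'}(t').$$

Fix $y\in X_v$ with $y\neq x_v$, and put $H=Z\mu^\sigma(x_{ND(v)},y)$ and $H'=Z\mu^\sigma(x'_{ND(v)},y)$. These are nonzero polynomials. Neither contains $t_v$, because $y$ occurs only when $v$ is free. By Axiom R(a), the odds of $x_v$ against $y$ are the same given $x_{ND(v)}$ and given $x'_{ND(v)}$. Hence
$$P_x(t)\,H'=P_{x'}(t')\,H .$$
This holds on an open set, so it is a polynomial identity. The irreducible polynomial $B$ divides the left side and cannot divide $H$. By unique factorization, $B$ divides $P_{x'}(t')$.

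For any $w\in W(v)$ we can choose $x'$ with $w\in D$. Then $P_{x'}(t')$ does not contain $t_w$, so $w\notin C$. Thus $C\cap W(v)=\emptyset$, and $t'_i=t_i$ on $C$ for every $x'\sim_v x$. So $B$ is a factor of every such $P_{x'}$.

Applying (4) at both $x$ and $x'$ gives $m_T(x')=m_T(x)$ for $T\subset C$, and $m_S(x')=m_{S\cap C}(x')\,m_{S\setminus C}(x')$. Together these give (3). ∎

**Proof of Theorem 1.** Suppose Axiom R holds. Lemma 1 gives the modules. Given $S$, let $\sigma$ leave $S$ free and force every other variable to a uniformly drawn value. Then $\mu^\sigma=q_S/|X_{N\setminus S}|$ factorizes along $G^\sigma$. The variables outside $S$ are parentless in $G^\sigma$ and have uniform marginals, so $q_S$ is a product of kernels for the variables in $S$.

Conversely, suppose the system is locally modular, and fix $v$. Let $p$ be any policy that has free set $S$ and agrees with $x_A$. Summing out the descendants of $v$ gives
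$$\mu_p(x_A)=m_S(x)=\prod_{u\in S\cap A}k_u^S(x).\tag{5}$$

Let $\sigma$ have full support. Put $t_i(x)=\sigma_i(x_i)/\sigma_i(\varnothing)$ for $i\in A$, and $t_i(x)=(1-\sigma_i(\varnothing))/\sigma_i(\varnothing)$ for $i\notin A$. Let $P_x^0$ be the coefficient of $t_v$ in $P_x$. By (5),
$$\mu^\sigma(x_A)=\Big(\prod_i\sigma_i(\varnothing)\Big)\cdot P^0_x(t(x))\cdot\frac{P_x(t(x))}{P_x^0(t(x))}.$$
The middle factor involves only sets $S$ without $v$, so by (5) it depends only on $x_{ND(v)}$.

Let $C$ be a module for $v$ at $x$, and define $B$ by the first formula in (4). By (3), for each $x'\sim_v x$, $P_{x'}$ is $B$ times a polynomial without $t_v$. So $P_{x'}/P^0_{x'}=B/B^0$, where $B^0$ is the coefficient of $t_v$ in $B$. Since $t_i(x')=t_i(x)$ on $C$, the last factor in the display is the same at $x'$ as at $x$. It therefore depends only on $x_{Fa(v)}$.

This proves R(a) for lotteries of full support, and continuity extends it to all lotteries. Finally, (5) shows that the distribution of $ND(v)$ under a policy that forces $v$ does not depend on the value to which $v$ is forced. This gives R(b). ∎

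All our counterexamples come from one construction. Take minimal kernels $k$, a second minimal kernel $k_v'$ for some $v$, and a set $T=\{a,b,v\}$ of three variables. The *switching system* is given by (1), except that $k_v'$ replaces $k_v$ whenever $T\subset S$.

**Lemma 2.** *The switching system satisfies Assumption 1 with kernels $k$. It satisfies Axiom R in each of the following cases:*

*(α) $a,b\in Pa(v)$, and both are screened at every $z$ with $k'_v(\cdot\mid z)\ne k_v(\cdot\mid z)$;*

*(β) $T$ is a chain.*

*Proof.* Items (i) and (ii) of Assumption 1 hold because $|T|=3$. Item (iii) holds because each $\mu_p$ belongs to one of two do-systems with minimal kernels.

Fix $\sigma$ and put $\lambda_i=\sigma_i(\varnothing)$. With $\tilde k_i$ as in (2), we have $\mu^\sigma=F\prod_{i\notin T}\tilde k_i$, where
$$F=\tilde k_a\tilde k_b\tilde k_v+\lambda_a\lambda_b\lambda_v\,k_ak_b\,(k_v'-k_v).$$
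If $\lambda_a\lambda_b\lambda_v=0$, this is a factorization along $G^\sigma$. Otherwise $F>0$, the members of $T$ keep their parents in $G^\sigma$, and it suffices to write $F$ as a product of kernels for them.

In case (α),
$$\frac{F}{\tilde k_a\tilde k_b}=\tilde k_v+\lambda_v\,\frac{\lambda_ak_a}{\tilde k_a}\,\frac{\lambda_bk_b}{\tilde k_b}\,(k_v'-k_v).$$
Wherever $k_v'\ne k_v$, screening makes the two fractions on the right functions of $x_{Pa(v)}$. So the right side depends only on $x_{Fa(v)}$. It is positive and sums to one over $x_v$, so it is a kernel for $v$.

In case (β), write $T$ as $u_1\prec u_2\prec u_3$. Conditioning on the policy drawn on $T$ shows that $F$ is a convex combination of products $g_1g_2g_3$, where $g_j$ is a kernel for $u_j$, possibly a point mass. Put $F_3=F$, $F_2=\sum_{x_{u_3}}F_3$, and $F_1=\sum_{x_{u_2}}F_2$. Then $F_j$ is the same combination of the products $g_1\cdots g_j$, so it depends only on $x_{Fa(u_j)}$. Hence $F_1$, $F_2/F_1$, and $F_3/F_2$ are kernels for $u_1$, $u_2$, and $u_3$, and their product is $F$. ∎

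**Proof of Theorem 2.** (i)⇒(ii). Suppose a system satisfies R(a) but violates (1). Choose a smallest $S$ for which $q_S(x)\ne\prod_{u\in S}k_u(x)$ at some $x$. By Assumption 1, $|S|\ge3$. Choose $v\in S$ with no descendant in $S$, so that $S\subset A(v)$. By Lemma 1, $v$ has a module $C$ at $x$, and (3) gives
$$q_S(x)=q_{S\cap C}(x)\,q_{S\setminus C}(x).$$
If $S\not\subset C$, both sets on the right are proper subsets of $S$. Then (1) holds for them, and hence for $S$ at $x$, a contradiction. So $S\subset C\cap A(v)\subset Fa(v)$.

For each $a\in S\setminus v$, applying (3) to $\{a\}$ gives $k_a(x')=k_a(x)$ for all $x'\sim_v x$. Since $Fa(a)\subset ND(v)$, this says that $a$ is screened at $x_{Pa(v)}$. There are at least two such $a$, so there is a blind spot.

(ii)⇒(iii). This is immediate, since the do-system satisfies Axiom R.

(iii)⇒(i). Suppose $a$ and $b$ are distinct parents of $v$ screened at $z$. Perturb $k_v$ at $z$ only, to a kernel $k_v'\neq k_v$. Minimality is an open condition, so a small perturbation is minimal. By Lemma 2(α), the switching system satisfies Assumption 1 and Axiom R. It is not the do-system.

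The last sentence of the theorem follows from the remark after Definition 2. ∎

**Proof of Theorem 3.** Suppose $a$ leaks to $v$, with third variable $b$. Take any responsive $k_v'\ne k_v$. Dominated parents are screened everywhere, so one of the cases of Lemma 2 applies. The switching system has $k_v^N=k_v'$ and $k_v^{N\setminus a}=k_v$. This proves (ii)⇒(i).

For the converse, take a system as in (ii). By Theorem 1 it is locally modular. Define functions on $X$ by $\psi_u(S)=\log k_u^S$ if $u\in S$, and $\psi_u(S)=0$ otherwise. For a set function $f$, let $\partial_cf(S)=f(S\cup c)-f(S\setminus c)$. These operators commute. For $c\ne u$, say that $u$ *hears* $c$ if $\partial_c\psi_u$ is not identically zero. We must show that if $v$ hears $a$, then $a$ leaks to $v$.

Two proportional probability vectors are equal. So, for $c\neq u$,
$$\text{if }\partial_c\psi_u(S)\text{ does not depend on }x_u,\text{ then it is zero.}\tag{6}$$

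*Step 1. Let $d\in ND(c)$ and $d\not\prec c$. Then $c$ does not hear $d$, and*
$$\sum_{u\in ND(c)}\partial_c\partial_d\psi_u=0.\tag{7}$$

Fix $x$ and a module $C$ for $c$ at $x$. We claim that $d\notin C$. Otherwise $d\in Pa(c)$, so there is $w\in Pa(d)\setminus Pa(c)$, and $w\in W(c)$. Applying (3) to $\{d\}$ shows that changing $x_w$ cannot change $k_d(x)$, contrary to responsiveness.

By (3), $\log m^c_S(x)$ is a function of $S\cap C$ plus a function of $S\setminus C$. Since $c\in C$ and $d\notin C$, it is annihilated by $\partial_c\partial_d$. This holds at every $x$, so (5) gives
$$\partial_d\psi_c(S\cup c)+\sum_{u\in ND(c)}\partial_c\partial_d\psi_u(S)=0.$$
The sum does not depend on $x_c$. By (6) the first term vanishes, and then so does the sum.

*Step 2. If $d\in ND(c)$ and $d$ hears $c$, then $d\prec c$.*

Fix $c$. If the claim fails, choose a counterexample $d$ such that no descendant of $d$ is a counterexample. Consider the terms of (7).

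If $u$ is a descendant of $d$ and its term is nonzero, then $u$ hears both $d$ and $c$. Step 1 gives $d\prec u$, and the choice of $d$ gives $u\prec c$. Then $d\prec c$, a contradiction. So these terms vanish.

The terms with $u\in ND(d)$ do not depend on $x_d$. Hence neither does the remaining term, $\partial_c\psi_d(S\cup d)$, and by (6) it is zero for all $S$. So $d$ does not hear $c$, a contradiction.

Of any two distinct variables, one is a non-descendant of the other. Steps 1 and 2 therefore show that *a variable hears only variables comparable to it*.

*Step 3. If $a$ does not leak to $v$, then $v$ does not hear $a$.*

We may assume that $a$ and $v$ are comparable. By Assumption 1(i)–(ii) and the uniqueness of mechanisms,
$$k_v^{\{a,v\}}=k_v=k_v^{\{v\}}.\tag{8}$$

Suppose $a\prec v$. Any further variable comparable to $v$ would make $a$ leak to $v$. So $v$ hears nothing other than possibly $a$, and $k_v^S=k_v^{S\cap\{a,v\}}$. By (8), $v$ does not hear $a$.

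Suppose $v\prec a$, and let $U=\{u:v\prec u\}$. No chain of three contains both $a$ and $v$. Hence $v$ dominates nothing, so it hears only members of $U$. For the same reason, every member of $U\setminus a$ is incomparable to $a$.

Take $b\in U\setminus a$ and $S\subset U\cup v$. Label $\{a,b\}$ as $\{c,d\}$ so that $d\in ND(c)$, and evaluate (7) at $S$.

- Terms with $u\notin U\cup v$ vanish, since $u$ belongs to none of the four sets involved.
- The term $u=d$ vanishes, since $d$ does not hear $c$.
- Terms with $u\in U\setminus\{a,b\}$ vanish, since $u$ does not hear $a$.

Only $u=v$ remains, so $\partial_b\partial_a\psi_v(S)=0$. Thus, for any $S\ni v$, we can first remove the variables outside $U\cup v$ and then those in $U\setminus a$ without changing $\partial_a\psi_v(S)$. This gives $\partial_a\psi_v(S)=\partial_a\psi_v(\{v\})$, which is zero by (8). ∎

**Proof of Proposition 1.** Every parent of a member of $R$ lies in $R\cup J$. By Theorem 1,
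$$\mu_{x_J}(x_R)=\prod_{v\in R}k_v^{N\setminus J}(x).$$
If no member of $J$ leaks to a member of $R$, repeated use of Theorem 3 replaces each factor by $k_v^N(x)=\mu(x_v\mid x_{Pa(v)})$. Summing gives the formula.

Now suppose $a\in J$ leaks to $v\in R$, with third variable $b$. Take responsive kernels $k$ and $k_v'$. Compare the switching system on $\{a,b,v\}$ with the do-system in which $k_v'$ replaces $k_v$. Both satisfy Assumption 1 and Axiom R with responsive kernels, and both have the same $\mu$. When $J$ is forced, the first uses $k_v$ and the second uses $k_v'$. It remains to choose the kernels so that the marginals on $Y$ differ.

Label two values of each variable $0$ and $1$, and fix a directed path from $v$ to $Y$ that avoids $J$. Start with degenerate kernels: $k_v$ is the point mass at $0$, $k_v'$ is the point mass at $1$, and each later variable on the path equals $1$ if its predecessor does and $0$ otherwise. The end of the path is then surely $0$ in one system and surely $1$ in the other. The marginals are continuous in the kernels and responsive kernels are dense, so the marginals also differ for some responsive choice. ∎

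**Proof of Proposition 2.** The belief $\mu^\sigma$ factorizes along $G$ exactly when, for all $v$ and $x$,
$$\mu^\sigma(x_{A(v)})\,\mu^\sigma(x_{Pa(v)})-\mu^\sigma(x_{Fa(v)})\,\mu^\sigma(x_{ND(v)})=0.$$
Each left side is a polynomial on the product of simplices. By Theorem 2, one of them is not identically zero, and so its zero set is null. ∎

**Proof of Theorem 4.** Let $\theta=80\eta/\gamma$. Let $e_r$ be the largest value of $|\log q_S(x)-\sum_{u\in S}\log k_u(x)|$ over all $x$ and all $S$ with $|S|\le r$. We show by induction that $e_r\le\binom r2\theta$, which implies the theorem. Assumption 1 gives $e_1=e_2=0$.

Let $|S|=r\geq3$. By the induction hypothesis and the bound on $\eta$, we have $e_{r-1}\le\gamma/8$. Choose $v\in S$ with no descendant in $S$. For $v\in T\subset S$, put $L_T=q_T/q_{T\setminus v}$. We claim that, if $b\in T\setminus v$ and $b\not\prec v$, then at every $x$ the number
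$$\delta=\log L_T(x)-\log L_{T\setminus b}(x)$$
satisfies $|\delta|\le\theta$.

The claim completes the induction. Removing such variables $b$ from $S$ one at a time leaves $v$ and at most one other variable, and for that set $L_T=k_v$. Hence $|\log L_S-\log k_v|\le(r-1)\theta$, and so $e_r\le e_{r-1}+(r-1)\theta$.

To prove the claim, choose $x'\sim_v x$ that differs from $x$ at a single variable $w$, as follows. If $b\notin Pa(v)$, take $w=b$. Otherwise take $w\in Pa(b)\setminus Pa(v)$, with $x_w'$ chosen so that $|\log k_b(x)-\log k_b(x')|\ge\gamma$. For $s,t\ge0$, consider this lottery:

- $v$ is free or forced to $x_v$, with odds $1:t$;
- $b$ is free or forced to $x_b$, with odds $1:s$;
- the other members of $T$ are free;
- if $w\notin T$, it is forced to $x_w$ or $x_w'$ with equal probability;
- every remaining variable $i$ is forced to $x_i$.

At most three coordinates are non-degenerate, and all descendants of $v$ are fixed. Take $y\ne x_v$. Given $x_{ND(v)}$, the odds of $x_v$ against $y$ equal
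$$\frac{(q_T+sq_{T\setminus b})(x)+t\,(q_{T\setminus v}+sq_{T\setminus\{v,b\}})(x)}{h},$$
where $h>0$ does not depend on $t$. The same formula holds at $x'$, with its own $h$ and with $s$ replaced by $s'$. Here $s'=0$ if $w=b$, and $s'=s$ otherwise.

By hypothesis, the logarithms of the two odds differ by at most $2\eta$. Applying this at $t=0$ and as $t\to\infty$, and subtracting, gives
$$|\log\Lambda_x(s)-\log\Lambda_{x'}(s')|\le4\eta,\tag{9}$$
where
$$\Lambda_x(s)=\frac{\rho(x)L_T(x)+sL_{T\setminus b}(x)}{\rho(x)+s},\qquad\rho=\frac{q_{T\setminus v}}{q_{T\setminus\{v,b\}}}.$$

If $w=b$, use (9) at $s=0$ and as $s\to\infty$. This gives $|\delta|\le8\eta\le\theta$.

If $w\ne b$, the same two choices of $s$ show that $\log L_T$ and $\log L_{T\setminus b}$ each change by at most $4\eta$ between $x$ and $x'$. So in $\Lambda_{x'}$ we may replace the values of $L_T$ and $L_{T\setminus b}$ at $x'$ by their values at $x$, at the cost of raising the bound in (9) to $8\eta$. Put $g=\log(\rho(x)/\rho(x'))$ and take $s=\sqrt{\rho(x)\rho(x')}$. We obtain
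$$\left|\log\frac{e^{g/2+\delta}+1}{e^{g/2}+e^{\delta}}\right|\le8\eta .$$
The fraction equals $(1+\xi)/(1-\xi)$, where $\xi=\tanh(g/4)\tanh(\delta/2)$. Since $|\log\frac{1+\xi}{1-\xi}|\ge2|\xi|$, we get $|\xi|\le4\eta$.

Moreover, $|\log\rho-\log k_b|\le2e_{r-1}\le\gamma/4$, so $|g|\ge\gamma/2$. Because $\gamma\le1$, this gives $\tanh(|g|/4)\ge\gamma/9$. Hence
$$\tanh(|\delta|/2)\le36\eta/\gamma\le1/2 .$$
Finally, $\operatorname{artanh}u\le1.1\,u$ on $[0,1/2]$, so $|\delta|\le79.2\,\eta/\gamma\le\theta$. ∎
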